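# Rapid Mixing for Unique Gapped Ground States and the Worst-Case Cost of the Sign Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Metropolis chain for the distribution $|\psi(x)|^2$ is the standard sampler of variational Monte Carlo. Its relaxation time $\tau$ also controls how well the shadow overlap certifies $|\psi\rangle$ from local Pauli measurements. For gapped ground states, general polynomial bounds on $\tau$ have required the Hamiltonian to be stoquastic (free of the sign problem) or its amplitude ratios to be bounded. We remove both requirements. If $|\psi\rangle$ is the unique ground state of a Hamiltonian with gap $\gamma$ and spectral width $\Lambda$, and the chain has $N$ moves that include those of the Hamiltonian, then $\tau=O(N\kappa\ln 2\kappa)$ with $\kappa=\Lambda/\gamma$. We then determine the worst case, up to logarithmic factors, for $n$ qubits with bounded-degree interactions, local moves and a constant gap. For stoquastic Hamiltonians $\tau=O(n\ln^3 n)$, which improves the previous $O(n^2)$ and nearly matches the trivial lower bound. For general Hamiltonians $\tau=O(n^2\ln n)$, and a one-dimensional example has $\tau\ge n^2/\mathrm{polylog}\,n$. In this worst-case sense, the sign problem costs one factor of $n$. It follows that, given amplitude queries, the shadow overlap certifies every unique ground state of a local Hamiltonian of polynomial norm and inverse-polynomial gap from polynomially many copies.

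## 1 Introduction

Suppose we can compute ratios of amplitudes of an $n$-qubit state $|\psi\rangle$. The usual way to sample from $\pi(x)=|\langle x|\psi\rangle|^2$ is to propose a few bit flips and accept them with a probability set by the ratio of weights. Huang, Preskill and Soleimanifar [1] showed that the same Markov chain governs an experimental task. If it relaxes in polynomial time, then a statistic of single-qubit measurements, the shadow overlap, certifies that a laboratory state is close to $|\psi\rangle$.

Ground states are central to both tasks, which raises two questions. Does a spectral gap of the Hamiltonian force the chain to relax quickly? If so, does the sign problem affect the speed?

**Prior work.** Bravyi, Gosset and Liu [2] proved $\tau=O(Ns/\gamma)$, where $N$ is the number of moves and
$$s=\max_{x\ne y}|H_{xy}\psi(y)/\psi(x)|.$$
For stoquastic $H$ they showed $s=O(\|H\|)$. For bounded-degree stoquastic interactions with local moves, their argument gives $O(n^2/\gamma)$. Without stoquasticity, cancellation can make an amplitude much smaller than its neighbors, and $s$ is then large.

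Bravyi, Carleo, Gosset and Liu [3] considered it unlikely that the Metropolis chain could be shown to mix rapidly for general gapped Hamiltonians, in part because it ignores phases. They built a different, continuous-time chain from the fixed-node construction. That chain uses the Hamiltonian and the phases of $\psi$. Its rates are unbounded, and simulating it efficiently requires a suitable starting configuration.

Sun, Waite, Bremner and Ferrie [4] studied which targets lie within reach of the shadow overlap, and their paper is our starting point. They report numerical success on frustrated and non-stoquastic models. They also claim a polynomial bound for non-stoquastic gapped ground states by appeal to [3]. That step does not follow: the shadow overlap is tied to the Metropolis-type chain, while the bound in [3] concerns the fixed-node chain.

The closest structural results are those of Eldar and Harrow [5] and Crosson and Bowen [6]. They show that a gap forces the vertex boundary of a set to carry substantial probability, with no sign condition. The flow of a Metropolis chain is a different quantity, since it sees only the lighter end of each edge.

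Other certification methods use different resources. One can measure the energy if the Hamiltonian and its ground energy are known [7]. Every pure state can be certified with adaptive measurements and an oracle for arbitrary product bases [8], and typical states admit tests of constant robustness [9, 10]. These results do not bound $\tau$ for ground states.

**Contributions.**

- **All unique gapped ground states.** We prove an operator inequality comparing a Hamiltonian with the Metropolis chain of its ground state. It bounds $\tau$ for arbitrary signs, phases and zeros of $\psi$, and loses only a logarithm against the stoquastic bound of [2].
- **Nearly optimal relaxation without the sign problem.** For bounded-degree stoquastic Hamiltonians and local moves, we prove $\tau=O(n\gamma^{-1}\ln^3(2n/\gamma))$. At constant gap, the relaxation time is polylogarithmically many sweeps.
- **A separation.** We construct a spin chain with constant gap for which every reversible chain with few-bit, evenly spread updates has $\tau\ge n^2/\mathrm{polylog}\,n$.
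- **Certification.** We obtain the polynomial bound on $\tau$ claimed in [4], and with it a certification guarantee for non-stoquastic ground states.

For bounded-degree Hamiltonians with a unique ground state, constant gap and local moves, the bounds on $\tau$ are as follows.

| Class | Previous upper bound | Upper bound here | Worst-case lower bound |
|---|---|---|---|
| Stoquastic | $O(n^2)$ [2] | $O(n\ln^3 n)$ | $\Omega(n)$ (product state) |
| General | depends on amplitude ratios [2] | $O(n^2\ln n)$ | $n^2/\mathrm{polylog}\,n$ (Theorem 2.3) |

**Outline.** Section 2 states the results. Section 3 describes the certification procedure and the ideas behind the bounds. Section 4 discusses limitations. Appendices A to D contain the proofs.

## 2 Main Results

Write $\psi_x=\langle x|\psi\rangle$, $\pi_x=|\psi_x|^2$ and $\Omega=\{x:\pi_x>0\}$. Fix a family $\mathcal B$ of nonempty subsets of $[n]$, each of size at most $k$, that covers $[n]$. A *move* is a nonempty subset $s$ of a member of $\mathcal B$, and $N$ is the number of moves. The strings $x$ and $x\oplus s$ are *adjacent*. The chain on $\Omega$ is
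$$
P(x,x\oplus s)=\frac1N\,\frac{\pi_{x\oplus s}}{\pi_x+\pi_{x\oplus s}},
\tag{1}
$$
and it stays at $x$ with the remaining probability.

Taking all $k$-subsets for $\mathcal B$ gives the chain of [1, 4], with $N=O(n^k)$. We call the moves *local* if $k=O(1)$ and each qubit lies in $O(1)$ members of $\mathcal B$. Then $N=\Theta(n)$, and a *sweep* is $n$ steps.

The relaxation time $\tau$ is the inverse spectral gap of $P$ (set $\tau=1$ if $|\Omega|=1$). Reference [4] calls it the mixing time. The Metropolis rule $\min\{1,\pi_y/\pi_x\}$ changes each off-diagonal entry of (1), and hence $\tau$, by a factor of at most two.

For adjacent $x,y$, let $Q_{xy}$ project onto the vectors in $\mathrm{span}\{|x\rangle,|y\rangle\}$ that are orthogonal to $\psi$. Put $M=\sum_{\{x,y\}}Q_{xy}$, summed over adjacent pairs, so that $0\preceq M\preceq NI$. For $f:\Omega\to\mathbb C$,
$$
\langle f\psi|M|f\psi\rangle=\sum_{\{x,y\}\subseteq\Omega\text{ adjacent}}\frac{\pi_x\pi_y}{\pi_x+\pi_y}\,|f_x-f_y|^2 .
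\tag{2}
$$
The operator $M$ is block diagonal with respect to $\Omega$ and its complement. On the complement, $M\succeq I$. On $\Omega$, equation (2) shows that $I-M/N$ is similar to $P$. Thus $P$ has nonnegative spectrum, and the standard estimate [11] gives
$$\|P^t(x,\cdot)-\pi\|_{\rm TV}\le e^{-t/\tau}/(2\sqrt{\pi_x})\qquad\text{for every }x\in\Omega.$$

A Hamiltonian $H$ is *compatible* with the moves if $H_{xy}=0$ whenever $x\ne y$ are not adjacent. This holds if each of its terms is supported in a member of $\mathcal B$.

**Theorem 2.1 (Comparison with the Hamiltonian).** *Let $H$ be any compatible Hermitian matrix, with a ground state $\psi$ of energy $E_0$, and let $\Lambda=\|H-E_0\|$. For every integer $m\ge1$,*
$$
H-E_0\;\preceq\;3000\,m\,\Lambda\,\big(M+4^{-m}I\big).
\tag{3}
$$
*If the ground state is unique with gap $\gamma$, and $\kappa=\Lambda/\gamma$, then*
$$
\tau=O(N\kappa\ln 2\kappa),
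$$
*with a universal implied constant.*

There is a converse. The operator $M$ is itself compatible, has ground state $\psi$, and has gap at least $\min\{1,N/\tau\}$. For constant $k$, therefore, $\tau$ is polynomial *if and only if* $\psi$ is the unique ground state of some compatible Hamiltonian with polynomial $\kappa$. The local escape properties of [1, 4] are proposed only as sufficient conditions.

We say that $H$ has *degree $d$* if it is a sum of terms of norm at most one, each acting on at most $d$ qubits, with each qubit in at most $d$ terms. It is *stoquastic* if $H_{xy}\le0$ for all $x\ne y$. For constant $d$ we have $\Lambda=O(n)$. With local moves and constant gap, Theorem 2.1 then gives $\tau=O(n^2\ln n)$. In the stoquastic case, the extensive factor $\Lambda$ can be removed.

**Theorem 2.2 (Stoquastic Ground States).** *Let $H$ be a compatible stoquastic Hamiltonian of degree $d$, with a unique ground state and gap at least $\gamma\in(0,1]$. Then*
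$$
\tau=O\!\left(\frac N\gamma\,\ln^3\frac{2n}{\gamma}\right),
$$
*where the implied constant depends only on $d$.*

The theorem assumes no lattice geometry, no frustration-freeness and no lower bound on the nonzero matrix elements. For local moves the dependence on $n$ is optimal up to logarithms, since $H=-\sum_iX_i$ has $\tau=\Omega(n)$. If a stoquastic lattice model of linear size $L$ has gap $\Omega(L^{-z})$, its chain has relaxation time at most $L^z\,\mathrm{polylog}\,L$ sweeps.

The next theorem shows that stoquasticity cannot be dropped from Theorem 2.2.

**Theorem 2.3 (The Cost of the Sign Problem).** *There are constants $d,\gamma_0>0$ such that, for infinitely many $n$, some real finite-range Hamiltonian of degree $d$ on a line of $n$ qubits has a unique ground state, gap at least $\gamma_0$, and the following property.*

*Fix $k$ and $\beta$. Consider any $\pi$-reversible chain that changes at most $k$ bits per step and, from every configuration, changes each given bit with probability at most $\beta/n$. Its relaxation time is*
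$$
\Omega\!\left(n^2/\ln^{k+1}n\right),
$$
*where the implied constant depends only on $k$ and $\beta$.*

This covers the chain (1), both with local moves and with all $k$-subsets. It also covers heat-bath updates of the corresponding blocks.

Finally, let $\omega$ be the output of one round of the shadow overlap protocol (Protocol 1 below) on a state $\rho$, and let $F=\langle\psi|\rho|\psi\rangle$.

**Corollary 2.4 (Certification of Ground States).** *Let $k=O(1)$, and let $\psi$ be the unique ground state of a compatible Hamiltonian. For every $\rho$,*
$$
1-\bar\tau\,(1-\mathbb E[\omega])\;\le\;F\;\le\;\mathbb E[\omega],
\tag{4}
$$
*where $\bar\tau=O(N\kappa\ln2\kappa)$. Under the hypotheses of Theorem 2.2, one may take $\bar\tau=O(N\gamma^{-1}\ln^3(2n/\gamma))$.*

*Given amplitude queries to $\nu$ such targets with a common bound $\bar\tau$, one data set of $O(\bar\tau^2\epsilon^{-2}\ln(2\nu/\delta))$ rounds suffices to test all of them. With probability at least $1-\delta$, the test accepts every target with $F\ge1-\epsilon/(2\bar\tau)$ and rejects every target with $F\le1-\epsilon$.*

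*For the states of Theorem 2.3 and local moves, (4) holds for all $\rho$ only if $\bar\tau=\Omega(n^2/\ln^{k+1}n)$.*

## 3 Certification and the Origin of the Bounds

### 3.1 Certification Procedure

We use the measurement routine of [1] in the form given in [4], with the random subset drawn from $\mathcal B$.

> **Protocol 1. One round of the shadow overlap**
>
> **Inputs:** A copy of $\rho$, the family $\mathcal B$, and queries to the amplitudes of $\psi$ up to a common factor.
>
> **Output:** A real number $\omega$.
>
> 1. Draw $B\in\mathcal B$ uniformly. Measure the qubits outside $B$ in the computational basis, with outcome $z$.
> 2. Measure each $i\in B$ in an independent uniformly random Pauli basis, with outcome state $|a_i\rangle$.
> 3. Query the amplitudes consistent with $z$, and form the normalized conditional state $|\psi_z\rangle$ on $B$.
> 4. Output $\omega=\langle\psi_z|\bigotimes_{i\in B}(3|a_i\rangle\langle a_i|-I)|\psi_z\rangle$. If all queried amplitudes vanish, output $0$.

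**Analysis.** The measurements do not depend on the target. The postprocessing uses neither the couplings of $H$ nor its ground energy. Appendix A shows that $1-\mathbb E[\omega]\ge\mathrm{Tr}(M\rho)/(2^kN)$, so it remains to bound the gap of $M$.

### 3.2 The Role of Light Configurations

The energy of $f\psi$ assigns an edge $\{x,y\}$ a weight of size up to $|H_{xy}|\sqrt{\pi_x\pi_y}$. The chain assigns it about $\min\{\pi_x,\pi_y\}$. An edge-by-edge comparison fails when one end is much lighter than the other. All three theorems concern these edges.

For Theorem 2.1, we attach to each $x$ an interval that contains $f_x$ and the values of $f$ at the heavier neighbors of $x$. The Dirichlet form of the chain controls the lengths of these intervals, and adjacent strings receive overlapping intervals. Positivity of $H-E_0$ then lets us split it into pieces indexed by points of the real line. Each piece annihilates $\psi$ and involves only strings whose intervals contain that point.

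For Theorem 2.2, we view imaginary-time evolution as a jump process. A very fast jump can occur only near configurations that tend to produce a large connected burst of jumps. Low-energy vectors put almost no weight on such configurations. Fast jumps can therefore be discarded, one energy scale at a time.

For Theorem 2.3, a particle reaches the end of a spin chain and sits in a trap. Destructive interference closes the exit unless almost all of about $\log_2n$ long parities vanish. Such parities are rare in the trap, so the sampler remains there for about $n$ sweeps, although the Hamiltonian has a constant gap.

## 4 Discussion

A gap of the Hamiltonian is enough for the ordinary Metropolis chain to relax in polynomial time, whatever the signs. The same applies to a nondegenerate excited state of a $k$-local Hamiltonian whose energy $E$ is separated from the rest of the spectrum by an inverse polynomial. One applies Theorem 2.1 to $(H-E)^2$, using moves of up to $2k$ bits. Inequality (3) also controls higher eigenvalues, as shown in (8) below. Each slow mode of the chain therefore requires a low-lying level of the Hamiltonian.

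The results have three limitations.

1. They concern exact eigenstates, and their algorithmic use assumes access to amplitude ratios. They give no method for computing those ratios.
2. Inequality (4) brackets the fidelity but does not remove the bias of the shadow overlap. We make no claim of additive-error fidelity estimation for arbitrary $\rho$.
3. The trap in Theorem 2.3 is fine-tuned and has very small stationary probability. It matters for sampling from a worst-case start and for certification, where $\rho$ may be concentrated on it. It does not show slow relaxation from a typical start.

We leave open whether bounded observables decorrelate in polylogarithmically many sweeps, from equilibrium, for every bounded-degree Hamiltonian with a constant gap.

## Appendix A. Observables and Sample Complexity

We derive Corollary 2.4 from the three theorems. The reduction follows [1].

For $B\in\mathcal B$, let $\Pi_B=\sum_z|z\rangle\langle z|\otimes|\psi_z\rangle\langle\psi_z|$, omitting those $z$ for which $\psi_z$ is undefined. Let $\mathcal L$ be the average of the $\Pi_B$. Pauli shadows are unbiased [12], so $\mathbb E[\omega]=\mathrm{Tr}(\mathcal L\rho)$. Each $\Pi_B$ is a projector that fixes $\psi$, which gives $\mathbb E[\omega]\ge F$.

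Fix a move $s\subseteq B$. The pairs $\{x,x\oplus s\}$ are disjoint, so the sum of their $Q_{xy}$ is a projector. A vector in the range of one such $Q_{xy}$ has a definite value of $z$ and is orthogonal to $\psi$, so $\Pi_B$ annihilates it. The sum is therefore at most $I-\Pi_B$. Summing over moves and using $|\mathcal B|\le N$,
$$
M\preceq2^k\sum_{B\in\mathcal B}(I-\Pi_B)\preceq2^kN(I-\mathcal L).
$$
Since $M\succeq\min\{1,N/\tau\}(I-|\psi\rangle\langle\psi|)$, inequality (4) holds for any $\bar\tau\ge2^k\max\{N,\tau\}$. Theorems 2.1 and 2.2 give the stated values.

Accept a target when the empirical mean of $\omega$ is at least $1-3\epsilon/(4\bar\tau)$. By (4), the decision is correct whenever this mean differs from its expectation by less than $\epsilon/(4\bar\tau)$. We have $|\omega|\le2^k$, so Hoeffding's inequality and a union bound over the targets give the sample count.

For the last claim, let $\rho$ be the normalized restriction of $\psi$ to the set $\mathcal T$ of Appendix D. Then $F=\pi(\mathcal T)\le1/2$. Moreover, $1-\mathbb E[\omega]$ is the probability of leaving $\mathcal T$ in one step from $\pi(\cdot\,|\,\mathcal T)$, for the heat-bath chain that resamples a uniformly chosen $B$. By (15), this is $O(n^{-2}\ln^{k+1}n)$. ∎

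## Appendix B. Bounding the Relaxation Time for General Hamiltonians

### B.1 Decomposition Along the Real Line

The following lemma is the interval-graph case of the decomposition of positive matrices with chordal sparsity [13]. We include a proof.

**Lemma B.1.** *Let $(b_x)$ be finitely many vectors and $(I_x)$ compact real intervals, with $\langle b_x,b_y\rangle=0$ whenever $I_x\cap I_y=\emptyset$. Then the span of the $b_x$ has an orthogonal decomposition $\bigoplus_{r\in\mathbb R}\mathcal K_r$ such that the component $b_x(r)$ of $b_x$ in $\mathcal K_r$ vanishes for $r\notin I_x$.*

*Proof.* Let $\mathcal E_r$ be the span of the $b_y$ with $\max I_y\le r$. Let $\mathcal K_r$ be the orthogonal complement, inside $\mathcal E_r$, of the span of the $b_y$ with $\max I_y<r$. These spaces are mutually orthogonal, and $\mathcal E_r=\bigoplus_{r'\le r}\mathcal K_{r'}$.

Since $b_x\in\mathcal E_{\max I_x}$, its components with $r>\max I_x$ vanish. If $r<\min I_x$, every generator of $\mathcal E_r$ has an interval disjoint from $I_x$. Hence $b_x\perp\mathcal E_r\supseteq\mathcal K_r$. ∎

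### B.2 Proof of Theorem 2.1

Put $A=H-E_0$. We first treat $\phi=f\psi$ with $f:\Omega\to\mathbb R$.

**Choosing the intervals.** Order $\Omega$ by weight, breaking ties arbitrarily. Let $g_x$ be the largest value of $|f_x-f_y|$ over heavier neighbors $y$ of $x$, or zero if there are none. Since $\min\{\pi_x,\pi_y\}\le2\pi_x\pi_y/(\pi_x+\pi_y)$, equation (2) gives
$$\sum_x\pi_xg_x^2\le2\langle\phi|M|\phi\rangle.$$

Let $\ell_x$ be $\max\{g_x,2^{-m}|f_x|\}$ rounded up to an integer power of two, with $\ell_x=0$ if the maximum is zero. Then
$$
W:=\sum_x\pi_x\ell_x^2\le8\big(\langle\phi|M|\phi\rangle+4^{-m}\|\phi\|^2\big).
\tag{5}
$$

Set $I_x=[f_x-\ell_x,f_x+\ell_x]$ and $b_x=\psi_xA^{1/2}|x\rangle$. If $x$ and $y$ are adjacent and $y$ is heavier, then $f_y\in I_x\cap I_y$. Disjoint intervals therefore imply $A_{xy}=0$, and Lemma B.1 applies.

Let $S$ act as multiplication by $r$ on $\mathcal K_r$. Because $\sum_xb_x=A^{1/2}\psi=0$,
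$$
A^{1/2}\phi=\sum_xf_xb_x=\sum_x(f_x-S)b_x .
\tag{6}
$$
For any coefficients $\alpha_x$, we also have
$$
\Big\|\sum_x\alpha_xb_x\Big\|^2\le\Lambda\sum_x\pi_x|\alpha_x|^2 .
\tag{7}
$$
The terms of (6) with $\ell_x=0$ vanish. Split the remaining strings into $X=\{x:|f_x|<2\ell_x\}$ and $Y=\{x:|f_x|\ge2\ell_x\}$.

**The sum over $X$.** By (7), $\|\sum_Xf_xb_x\|^2\le4\Lambda W$. Let $w_j$ be the sum of the $b_x$ with $x\in X$ and $\ell_x=2^j$. Then $w_j(r)=0$ unless $|r|\le3\cdot2^j$. For $r\ne0$, Cauchy–Schwarz gives
$$
r^2\Big\|\sum_jw_j(r)\Big\|^2\le r^2\Big(\sum_{j:\,2^j\ge|r|/3}4^{-j}\Big)\sum_j4^j\|w_j(r)\|^2\le12\sum_j4^j\|w_j(r)\|^2 .
$$
Summing over $r$ and applying (7) to each $w_j$ gives $\|S\sum_Xb_x\|^2\le12\Lambda W$. Thus $X$ contributes a vector of norm at most $(2+\sqrt{12})\sqrt{\Lambda W}$ to (6).

**The sum over $Y$.** For integers $j,a$, let $Y_{j,a}$ consist of the $x\in Y$ with $\ell_x=2^j$ and $f_x\in[a2^j,(a+1)2^j)$. With $c=(a+\tfrac12)2^j$, its contribution is
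$$
v_{j,a}=\sum_{x\in Y_{j,a}}(f_x-c)b_x-(S-c)\sum_{x\in Y_{j,a}}b_x .
$$
All the $b_x$ here are supported on $r\in[(a-1)2^j,(a+2)2^j)$, where $|r-c|\le\frac32 2^j$. Also $|f_x-c|\le\frac122^j$. By (7),
$$\|v_{j,a}\|^2\le4\Lambda\,4^j\,\pi(Y_{j,a}).$$

For $x\in Y$ we have $2\ell_x\le|f_x|\le2^m\ell_x$. So $v_{j,a}(r)\ne0$ also requires $2^j\le|r|\le(2^m+1)2^j$. A given $r$ therefore meets at most $m+1$ values of $j$, and at most three values of $a$ for each. Applying Cauchy–Schwarz at each $r$,
$$
\Big\|\sum_{j,a}v_{j,a}\Big\|^2\le3(m+1)\sum_{j,a}\|v_{j,a}\|^2\le24m\Lambda W .
$$

**The operator inequality.** Since $(2+\sqrt{12}+\sqrt{24})^2<108$, the two estimates and (5) give
$$
\langle\phi|A|\phi\rangle\le864\,m\Lambda\,\langle\phi|(M+4^{-m}I)|\phi\rangle .
$$
The same bound holds for vectors supported outside $\Omega$, where $M\succeq I$.

A general vector has the form $f\psi+if'\psi+\phi_0$, with $f,f'$ real and $\phi_0$ supported outside $\Omega$. Both the squared norm and the form of $M$ are additive over these three parts. The form of $A$ is at most three times the sum of its values on them. This proves (3).

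**The eigenvalues.** Let $E_j$ and $\mu_j$ be the eigenvalues of $H$ and $M$ in increasing order, starting from $j=0$. Suppose $E_j>E_0$ and put $a_j=(E_j-E_0)/\Lambda$. By (3) and the min–max principle, $a_j\le3000m(\mu_j+4^{-m})$.

Choose $m=\lceil\log_2(6000/a_j)\rceil$. Then $3000m4^{-m}\le3000\cdot2^{-m}\le a_j/2$, so
$$
\mu_j\ge\frac{a_j}{6000\,\lceil\log_2(6000/a_j)\rceil}.
\tag{8}
$$
For a unique ground state, $a_1=1/\kappa$ and $\tau\le N/\mu_1$. ∎

## Appendix C. Stoquastic Hamiltonians of Bounded Degree

### C.1 Paths and Clusters

Implied constants in this appendix depend only on $d$. Put $A=H-E_0$, so that $0\preceq A\preceq\Lambda_0I$ with $\Lambda_0=2dn$. By Perron–Frobenius we may take $\psi\ge0$. The eigenvalue equation at a string outside $\Omega$ shows that $H$ has no matrix elements between $\Omega$ and its complement. We restrict all operators to $\Omega$.

A *flip* is a nonempty subset of the support of a term of $H$. There are $N_0=O(n)$ flips. For a flip $s$, let $V_s$ be the matrix whose only entries are $(V_s)_{x,x\oplus s}=-H_{x,x\oplus s}\in[0,d]$. Then $\|V_s\|\le d$.

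Two flips are *linked* if the support of some term meets both. Each flip is linked to itself, and to at most $\Delta=O(1)$ flips in total.

A *path* on $[0,T]$ from $x$ is a list of *jumps* $(s_j,t_j)$, with flips $s_j$ and increasing times $t_j$. Let $v_j$ be the entry of $V_{s_j}$ used by jump $j$. Let $\delta_j$ be the change it causes in the diagonal entry of $A$, so that $|\delta_j|\le2d^2$. The weight of the path is
$$
e^{-TA_{xx}}\prod_jv_j\,e^{-\delta_j(T-t_j)}\,dt_j .
\tag{9}
$$
By the Dyson expansion, $(e^{-TA})_{xy}$ is the total weight of the paths from $x$ to $y$.

Since $e^{-TA}\psi=\psi$, multiplying (9) by $\psi_y/\psi_x$, where $y$ is the endpoint, gives a probability measure $\mathbb P_x$. It is the law of the Markov process with rates
$$
q(x,y)=-H_{xy}\psi_y/\psi_x,\qquad\sum_{y\ne x}q(x,y)=A_{xx}\le\Lambda_0 .
$$
This is the standard ground-state transformation; see [14] for its discrete-time form.

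A *cluster* of a path is a connected component of its jumps under linking. Its *word* is the list of its flips in time order. We use two facts.

- **(F1)** Jumps with the same flip lie in the same cluster. Hence a path has at most $N_0$ clusters, and a given flip is linked to at most $\Delta$ of them.
- **(F2)** The numbers $v_j$ and $\delta_j$ depend only on $x$ and the word of the cluster containing jump $j$. Indeed, they depend only on bits in terms that meet $s_j$, and only flips linked to $s_j$ change those bits.

Fix an integer $K\ge2$, and call a cluster *large* if it has at least $K$ jumps. Let $b_T(x)$ be the $\mathbb P_x$-probability that the path on $[0,T]$ has a large cluster. Choose
$$
0<t\le\frac1{4d^2\Delta K},\qquad u=\frac t{30\Delta K},\qquad R=\frac{16\Delta K}u .
\tag{10}
$$

### C.2 Fast Edges Require Large Clusters

**Lemma C.1.** *If $q(x,y)>R$, then $b_{2u}(x)$ and $b_{2u}(y)$ are both at least $1/(4\Lambda_0)$.*

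*Proof.* Write $y=x\oplus s$. Take a path from $y$ on $[0,u]$ with no large cluster, and a number $0<r<u/(2\Delta K)$. Let $\Gamma$ be the union of the clusters linked to $s$. By (F1), $|\Gamma|+1\le\Delta K$.

Build a path from $x$ as follows. Insert the jump $(s,r)$, move each jump of $\Gamma$ from time $t_j$ to time $r+(1-r/u)t_j$, and leave the other jumps in place. The endpoint is unchanged.

This map is injective. The inserted jump is the first one with flip $s$, and the rest of its cluster is $\Gamma$. The Jacobian is $(1-r/u)^{|\Gamma|}\ge1/2$.

As $r\to0$, the new weight density tends to $-H_{xy}$ times the old one. Increasing $r$ preserves all cluster words and shifts at most $\Delta K$ times, each by at most $r$. By (9) and (F2), it multiplies the density by at least $e^{-d^2u}\ge1/2$. Integrating over $r$ and over the original paths gives
$$
1\ge\frac u{2\Delta K}\cdot\frac14\cdot q(x,y)\,\big(1-b_u(y)\big).
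$$
Since $q(x,y)>R$, we get $b_{2u}(y)\ge b_u(y)>1/2$.

From $x$, the first jump goes to $y$ before time $u$ with probability
$$\frac{q(x,y)}{A_{xx}}\,(1-e^{-uA_{xx}})\ge\frac1{2\Lambda_0},$$
because $q(x,y)\ge1$ and $uA_{xx}\ge uR\ge16$. After that jump, a large cluster appears within a further time $u$ with probability at least $1/2$. ∎

### C.3 Large Clusters Are Rare at Low Energy

We regard $b_{2u}$ as a diagonal matrix.

**Lemma C.2.** $\ \|b_{2u}^{1/2}\,e^{-tA}\|\le2N_0\,2^{-K/2}$.

*Proof.* Write $e^{-tA}=G_1+G_0$, where $G_1$ collects the paths with a large cluster and $G_0$ collects the rest. Both matrices are entrywise nonnegative, and both are symmetric by time reversal.

*Paths with a large cluster.* Such a path contains a connected set of exactly $K$ jumps. There are at most $N_0(4\Delta)^K$ connected multisets of $K$ flips. To see this, choose a rooted plane spanning tree, the flip at its root, and a linked flip at each other vertex.

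Each multiset has at most $K!$ orderings. For an ordering $s_1,\dots,s_K$, summing over all paths with such marked jumps gives the matrix
$$
\int_{0<t_1<\dots<t_K<t}e^{-t_1A}V_{s_1}e^{-(t_2-t_1)A}\cdots V_{s_K}e^{-(t-t_K)A}\,dt_1\cdots dt_K,
$$
whose norm is at most $(dt)^K/K!$. The sum of these matrices dominates $G_1$ entrywise. Hence, by (10),
$$\|G_1\|\le N_0(4\Delta dt)^K\le N_02^{-K}.$$

*Paths with no large cluster.* Put $T=t+2u\le2t$. Call the jumps in $[0,t]$ *early* and those in $(t,T]$ *late*. Let $\mathcal A$ be the event that the early jumps on their own have no large cluster, while the late jumps on their own have one. We claim that
$$
\mathbb P_w(\mathcal A)\le N_02^{-K}\qquad\text{for every }w\in\Omega.
\tag{11}
$$

On $\mathcal A$, some cluster of the whole path has $j\ge K$ late jumps. Let $h$ be its total size. Each early cluster inside it has at most $K-1$ jumps and is linked to one of these late jumps. By (F1),
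$$h\le j+j\Delta(K-1)\le\Delta Kj.$$
So this cluster has at least $j_0=\max\{K,\lceil h/(\Delta K)\rceil\}$ late jumps.

Now condition on the words of all clusters of the whole path. These determine the endpoint. By (9) and (F2), the times in a cluster of size $h$ have density proportional to $\exp(\sum_i\delta_it_i)$ on the ordered simplex. This density is at most $e^{2d^2hT}$ times that of $h$ sorted uniform points in $[0,T]$. Since $h\le\Delta Kj_0$, the conditional probability that the cluster has at least $j_0$ late jumps is at most
$$
e^{2d^2hT}\binom h{j_0}\Big(\frac{2u}T\Big)^{j_0}
\le\Big(e^{4d^2\Delta Kt}\cdot e\Delta K\cdot\frac{2u}t\Big)^{j_0}
\le\Big(\frac{e^2}{15}\Big)^{j_0}\le2^{-K}.
$$
A union bound over at most $N_0$ clusters proves (11).

Entrywise we have $G_0\psi\le\psi$. For any vector $\phi$, Cauchy–Schwarz therefore gives
$$|(G_0\phi)_x|^2\le\psi_x\sum_w(G_0)_{wx}|\phi_w|^2/\psi_w.$$
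Multiply by $b_{2u}(x)$ and sum over $x$. By the Markov property and (11),
$$
\|b_{2u}^{1/2}G_0\phi\|^2\le\sum_w|\phi_w|^2\,\mathbb P_w(\mathcal A)\le N_02^{-K}\|\phi\|^2 .
$$
Adding the bound on $G_1$ proves the lemma. ∎

### C.4 Proof of Theorem 2.2

Take $K=\lceil C\ln(2n/\gamma)\rceil$, with $C$ a sufficiently large constant, and put $E_*=d^2\Delta K^2$. For any $E\ge E_*$, the choice $t=K/(4E)$ satisfies (10) and gives $R=1920\Delta^2KE$. Let $\Pi_E$ be the spectral projector of $A$ onto $[0,E]$.

Since $A\psi=0$,
$$
\langle f\psi|A|f\psi\rangle=\sum_{\{x,y\}}w_{xy}|f_x-f_y|^2,\qquad w_{xy}=\pi_xq(x,y)=\pi_yq(y,x)\ge0 .
$$
Call an edge *fast* if one of its two rates exceeds $R$, and *slow* otherwise. This splits $A=A_{\rm slow}+A_{\rm fast}$ into positive semidefinite parts. A slow edge has $w_{xy}\le R\min\{\pi_x,\pi_y\}$. By compatibility and (2),
$$A_{\rm slow}\preceq2RM.$$

The operator $A_{\rm fast}$ has norm at most $\Lambda_0$ and is supported on the endpoints of fast edges. Lemma C.1 therefore gives $A_{\rm fast}\preceq4\Lambda_0^2\,b_{2u}$. Write $\Pi_E=e^{-tA}e^{tA}\Pi_E$ and apply Lemma C.2:
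$$
\xi:=\|A_{\rm fast}^{1/2}\Pi_E\|\le4\Lambda_0N_0\,2^{-K/2}e^{K/4}\le4\Lambda_0N_0\,e^{-K/12}.
$$
Choose $C$ so that $2\xi\sqrt{\Lambda_0}+\xi^2\le\gamma/4$ and $2^K\ge\Lambda_0$. This choice does not depend on $E$.

Let $\phi$ be a unit vector. Since $A_{\rm fast}\preceq A$,
$$\|A_{\rm fast}^{1/2}\phi\|\le\xi+\|A^{1/2}(I-\Pi_E)\phi\|.$$
Square this inequality and subtract it from $\langle\phi|A|\phi\rangle$. We obtain, for every $E\ge E_*$,
$$
3840\,\Delta^2KE\,\langle\phi|M|\phi\rangle\;\ge\;\langle\phi|A_{\rm slow}|\phi\rangle\;\ge\;\langle\phi|A\Pi_E|\phi\rangle-\gamma/4 .
\tag{12}
$$

Now suppose $\phi\perp\psi$.

**Case 1: $\|\Pi_{E_*}\phi\|^2\ge1/2$.** At $E=E_*$, the right side of (12) is at least $\gamma/4$. Hence $\langle\phi|M|\phi\rangle=\Omega(\gamma/K^3)$.

**Case 2: $\|\Pi_{E_*}\phi\|^2<1/2$.** The intervals $(E/2,E]$, with $E=2^iE_*$ and $1\le i\le K$, cover the rest of the spectrum. One of them carries spectral weight at least $1/(2K)$. For that $E$ we have $\langle\phi|A\Pi_E|\phi\rangle\ge E/(4K)\ge1$, so the right side of (12) is at least $E/(8K)$. Hence $\langle\phi|M|\phi\rangle=\Omega(1/K^2)$.

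Thus $M$ has gap $\Omega(\gamma/K^3)$ on $\Omega$, and $\tau=O(NK^3/\gamma)$. ∎

## Appendix D. A Gapped Spin Chain with Slow Relaxation

This appendix proves Theorem 2.3. The construction uses a moving head, as in Feynman–Kitaev clock Hamiltonians [15].

### D.1 The Hamiltonian

Fix $m\ge1$ and put
$$\ell=2^m,\qquad p=m\ell,\qquad J=2\ell+1,\qquad i_*=p+2J+1.$$
Arrange cells $0,\dots,i_*$ on a line. Each cell has two clock qubits, whose four computational states are named $\bullet,\mathsf a,\mathsf b,\circ$. The symbols $\mathsf a$ and $\mathsf b$ are *heads*. Each of the cells $1,\dots,p$ also has a work qubit. The work qubits form $m$ consecutive *segments* of length $\ell$. The total number of qubits is $n=\Theta(m2^m)$.

A clock string is *legal* if it has exactly one head, with only $\bullet$ to its left and only $\circ$ to its right. The unperturbed Hamiltonian $H_0$ has four parts.

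1. **Penalty.** Charge $8$ for each neighboring pair of symbols other than $\bullet\bullet$, $\bullet h$, $h\circ$ and $\circ\circ$, where $h$ is a head. Also charge $8$ for $\circ$ in cell $0$ and for $\bullet$ in cell $i_*$. Exactly the legal strings have no penalty.
2. **Potential.** Charge $4$ for each head, except for $\mathsf a$ in cell $0$.
3. **Field.** Each work qubit in segment $j\in\{1,\dots,m\}$ has the term $(4+2^{-j})|-\rangle\langle-|$.
4. **Hopping.** Let $T_i^h$ map $h\circ$ to $\bullet h$ on cells $i-1,i$. Include $-(T_i^{\mathsf a}+T_i^{\mathsf a\dagger})$ for $1\le i\le p+J$, and $-(T_i^{\mathsf b}+T_i^{\mathsf b\dagger})$ for $p+2\le i\le p+2J$.

For $i\le p$, the operator $T_i^{\mathsf a}$ also acts on the work qubits. If $i$ begins a segment, it applies $2^{-1/2}(|+\rangle+|-\rangle)\langle+|$ to qubit $i$. Otherwise it applies $|{+}{+}\rangle\langle{+}{+}|+|{-}{-}\rangle\langle{-}{+}|$ to qubits $i-1,i$. The head thus chooses a sign at the start of each segment and copies it along the segment.

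The full Hamiltonian is $H_\eta=H_0-\eta V$, where
$$
V=\sum_{j=1}^Jc_j\big(|\mathsf a\rangle\langle\mathsf b|+|\mathsf b\rangle\langle\mathsf a|\big)_{\text{cell }p+j}+T_{i_*}^{\mathsf b}+T_{i_*}^{\mathsf b\dagger}.
$$
We will choose the real numbers $c_j$ first, and then take $\eta>0$ sufficiently small. All terms preserve the legal subspace.

### D.2 The Gap and the Unperturbed Ground State

Use the basis of clock strings and $|\pm\rangle$ work states. Call the legal state with $\mathsf a$ in cell $0$ and all work qubits in $|+\rangle$ the *initial state*.

Each hopping operator $T$ is a partial isometry with $T^2=0$, so $T+T^\dagger\preceq T^\dagger T+TT^\dagger$. The hopping part is therefore at least $-2$ times the number of heads. It follows that $H_0$ dominates a diagonal matrix that equals $-2$ on the initial state and is at least $2$ on every other basis state.

The initial state has expected energy zero. So $H_0$ has a unique ground state $\psi^{(0)}$, with energy $E_0\in[-2,0]$, and its next eigenvalue is at least $2$.

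For small $\eta$, the Hamiltonian $H_\eta$ has gap at least $1$. It is a sum of terms of bounded norm on neighboring cells. Dividing by a universal constant gives the degree $d$ and gap $\gamma_0$ in the theorem.

In our basis, $H_0$ has nonpositive off-diagonal entries. By Perron–Frobenius, $\psi^{(0)}$ is positive on the states connected to the initial state and zero elsewhere. Once the head has reached cell $p$, the work register in these states is $|s\rangle$ for some $s\in\{0,1\}^m$. Here segment $j$ is entirely $|+\rangle$ if $s_j=0$ and entirely $|-\rangle$ if $s_j=1$. The field energies
$$
\varepsilon_s=\ell\sum_j(4+2^{-j})s_j
$$
are all distinct. Define distinct numbers $\alpha_s>0$ by $2\cosh\alpha_s=4+\varepsilon_s-E_0$.

Let $g_s(j)$ be the amplitude of $\psi^{(0)}$ on the state with $\mathsf a$ in cell $p+j$ and work state $|s\rangle$. For $1\le j\le J$, the eigenvalue equation reads
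$$2\cosh(\alpha_s)g_s(j)=g_s(j-1)+g_s(j+1),\qquad g_s(J+1)=0.$$
Therefore $g_s(j)=a_s\sinh(\alpha_s(J+1-j))$, with $a_s>0$.

### D.3 Tuning the Interference

Split the legal subspace into three sectors invariant under $H_0$:

- sector I, with head $\mathsf a$;
- sector II, with head $\mathsf b$ before cell $i_*$;
- sector III, with head $\mathsf b$ in cell $i_*$.

The operator $V$ couples only I with II and II with III. Changing the sign of sector II therefore conjugates $H_\eta$ to $H_{-\eta}$.

Normalize the ground state $\psi$ of $H_\eta$ by $\langle\psi^{(0)}|\psi\rangle=1$. It is analytic near $\eta=0$. Its component in II is odd in $\eta$, and its components in I and III are even. The eigenvalue equation gives
$$
\psi_{\rm II}=\eta v+O(\eta^3),\qquad\psi_{\rm III}=\eta^2w+O(\eta^4),
\tag{13}
$$
where $v=(H_0-E_0)^{-1}V\psi^{(0)}$ and $w=(H_0-E_0)^{-1}(Vv)_{\rm III}$. The inverses are taken on II and III, where $H_0-E_0\succeq2I$. Error terms in $\eta$ are for fixed $m$ and $c_j$.

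Let $v_s(j)$ be the amplitude of $v$ on the state with $\mathsf b$ in cell $p+j$ and work state $|s\rangle$. These are the only nonzero amplitudes of $v$. For $1\le j\le2J$ they satisfy
$$
2\cosh(\alpha_s)v_s(j)-v_s(j-1)-v_s(j+1)=c_jg_s(j),
\tag{14}
$$
with $v_s(0)=v_s(2J+1)=0$ and with right side zero for $j>J$. Multiply (14) by $\sinh(\alpha_sj)$ and sum over $j$:
$$
v_s(2J)\sinh\big(\alpha_s(2J+1)\big)=\frac{a_s}2\sum_{j=1}^Jc_j\Big[\cosh\big(\alpha_s(J+1)\big)-\cosh\big(\alpha_s(J+1-2j)\big)\Big].
$$

The $J=2\ell+1$ functions $1$ and $e^{\pm2\alpha_sj}$ are linearly independent on $j=1,\dots,J$, by the Vandermonde determinant. The function $e^{2\alpha_sj}$ appears in the bracket for $s$ and in no other bracket. The $\ell$ brackets are therefore linearly independent, and we can choose real $c_j$ such that
$$
v_s(2J)=1\qquad\text{for every }s.
$$
Running (14) backwards then shows that, for $0\le r\le J$, the amplitude $v_s(2J-r)$ is a fixed polynomial of degree $r$ in $\varepsilon_s$. In particular, it has degree at most $r$ in $s_1,\dots,s_m$.

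We now pass to the computational basis. For a work string $x$, let $\sigma(x)\in\{0,1\}^m$ list the parities of its segments. Then $\langle x|s\rangle=2^{-p/2}(-1)^{s\cdot\sigma(x)}$. A polynomial of degree at most $r$ has no Fourier coefficients of weight above $r$. This gives the first property we need.

- **(P1)** For $0\le r\le J$, the vector $v$ vanishes on strings with the head in cell $p+2J-r$ and $|\sigma(x)|>r$.

Let $\mathcal T$, the *trap*, be the set of strings in sector III. On $\mathcal T$, the vector $w$ has amplitude $2^{-p/2}W(\sigma(x))$, where
$$
W(\sigma)=\sum_s\frac{(-1)^{s\cdot\sigma}}{4+\varepsilon_s-E_0}.
$$
The term $s=0$ lies in $[1/6,1/4]$. Each of the other $\ell-1$ terms has modulus at most $1/(4\ell)$. Thus $|W|\le1/2$, and by Parseval the mean of $W^2$ is at least $1/36$. Every value of $\sigma$ comes from the same number of work strings. With (13), this gives the second property.

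- **(P2)** As $\eta\to0$, we have $\pi(\mathcal T)=\Theta(\eta^4)$, and each value of $\sigma$ has probability at most $9/\ell+o(1)$ conditional on $\mathcal T$.

### D.4 Escape from the Trap

Consider a chain $\widetilde P$ as in Theorem 2.3, and take $m$ large enough that $k\le J$. Suppose it steps from $x\in\mathcal T$ to $y\in\Omega\setminus\mathcal T$.

The ground state has no amplitude on illegal strings, or on strings with $\mathsf a$ beyond cell $p+J$. Moving the head from cell $i_*$ to cell $p+2J-r$ changes $r+2$ cells. Since at most $k$ bits change, $y$ must have head $\mathsf b$ in a cell $p+2J-r$, with
$$
r+2+|\sigma(x)\oplus\sigma(y)|\le k .
$$

**Case 1: $|\sigma(x)|>k$.** Then $|\sigma(y)|>r$, so $\pi_y=O(\eta^6)$ by (P1) and (13). Reversibility gives $\pi_x\widetilde P(x,y)\le\pi_y$. The total flow over all such pairs is $O(\eta^6)=o(\pi(\mathcal T))$, uniformly in the chain.

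**Case 2: $|\sigma(x)|\le k$.** There are at most $(m+1)^k$ such values of $\sigma$. By (P2), these strings have conditional probability at most $9(m+1)^k/\ell+o(1)$. Leaving $\mathcal T$ requires changing one of the two clock qubits in cell $i_*$, which has probability at most $2\beta/n$.

For each $m$, fix $\eta$ so small that $\pi(\mathcal T)\le1/2$ and, for every $k\le J$, both conditional error terms are at most $1/(n\ell)$. Then
$$
\frac1{\pi(\mathcal T)}\sum_{x\in\mathcal T,\;y\notin\mathcal T}\pi_x\widetilde P(x,y)\le\frac{20\beta(m+1)^k+1}{n\ell}=O\!\left(\frac{\ln^{k+1}n}{n^2}\right),
\tag{15}
$$
because $m=\Theta(\ln n)$ and $\ell=\Theta(n/\ln n)$. Using the indicator of $\mathcal T$ as a test function, the spectral gap of $\widetilde P$ is at most twice the left side of (15). ∎
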